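\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{{\mathcal D}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\ff}{\varphi}
\def\<{\langle}
\def\>{\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On greedy expansions with the full step in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known error bounds for the Dual Greedy Algorithm DGA$(t,b,\mu)$ degenerate at
$b=1$, the value that corresponds to the Pure Greedy Algorithm in a Hilbert space.
We show that for $b=1$ smoothness of power type $3/2$ is critical. In a space of
dimension at least two with this smoothness, the algorithm converges for every
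continuous majorant $\mu(u)=o(u)$ of the modulus of smoothness. In contrast, there
is a renorming of $\ell_2$, smooth of every power type less than $3/2$, in which the
algorithm diverges with $t=1$ and $\mu$ equal to the modulus itself. If
$\mu(u)\le\ga u^q$, $3/2<q\le2$, then for small $\al$ the error is at most
$Cm^{-\al(2-3/q)}\|f\|^{1-\al}\|f\|_{A_1}^\al$. For $t=1$ the exponent $2-3/q$ is best
possible in this class of majorants, whereas for $b<1$ the right exponent is $1-1/q$.
\end{abstract}

\section{Introduction}\label{I}

We first describe the algorithm and the problem. Let $X$ be a real uniformly smooth
Banach space, $\dim X\ge2$, with modulus of smoothness
$$
\rho(u):=\rho(u,X):=\sup_{\|x\|=\|y\|=1}\Big(\tfrac12(\|x+uy\|+\|x-uy\|)-1\Big).
$$
A \emph{majorant} is a continuous function $\mu\ge\rho$ with $\mu(u)/u\to0$ as $u\to0$.
The smallest majorant is $\rho$ itself. A \emph{dictionary} is a symmetric set $\D$ of
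unit vectors with dense span. We write $\|\cdot\|_{A_1(\D)}$ for the Minkowski
functional of its closed convex hull, $F_f$ for the norming functional of $f\ne0$,
and $r_\D(f):=\sup_{g\in\D}F_f(g)$. For $1<q\le2$ we always set $p:=q/(q-1)$.

\medskip
{\bf Dual Greedy Algorithm (DGA$(t,b,\mu)$)}, see \cite{T07}. Let $t,b\in(0,1]$ and
$f_0:=f$. As long as $f_{m-1}\ne0$, the $m$th iteration is as follows.

1) Select $\ff_m\in\D$ with $F_{f_{m-1}}(\ff_m)\ge t\,r_\D(f_{m-1})$.

2) Find $c_m>0$ such that
\begin{equation}\label{step}
\|f_{m-1}\|\,\mu(c_m/\|f_{m-1}\|)=\frac{tb}2\,c_m\,r_\D(f_{m-1}).
\end{equation}

3) Put $f_m:=f_{m-1}-c_m\ff_m$.

\noindent In the variant DGA$(t,b,\mu)^*$ the number $t\,r_\D(f_{m-1})$ in
(\ref{step}) is replaced by $F_{f_{m-1}}(\ff_m)$.
\medskip

Temlyakov \cite{T07} (see also \cite{Tbook}, Ch.~6) proved convergence of this
algorithm for $b<1$. In \cite{T23} he introduced the characteristic
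$$
\ga_m^{t,b,\mu}(\al,X):=\sup\frac{\|f_m\|}{\|f\|^{1-\al}\|f\|_{A_1(\D)}^\al},
\qquad 0<\al\le1,
$$
where the supremum is over dictionaries, elements $f\neq0$ with
$\|f\|_{A_1(\D)}<\infty$, and realizations of the algorithm. For a majorant
$\mu(u)=\ga u^q$, Theorem 3.2 of \cite{T23} gives
\begin{equation}\label{known}
\ga_m^{t,b,\mu}(\al,X)\le C m^{-\al(1-1/q)},\qquad \al\le\frac{t(1-b)}{1+t(1-b)},
\end{equation}
and it is shown there that this order is optimal. Spivak and Temlyakov \cite{ST}
extended (\ref{known}) to monotone weakness sequences, with the same factor $1-b$.

These results give nothing for $b=1$, and it is pointed out in \cite{T23} that the
method of proof fails there. Yet this is a natural value. In a Hilbert space the
DGA$(1,1,u^2/2)$ is the Pure Greedy Algorithm. It converges \cite{J}, it admits the
bound $m^{-\al/2}$ for $\al\le1/3$ \cite{DT,T23}, and its exact exponent for $\al=1$
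is known \cite{KS}. We ask how much of the theory survives at $b=1$ in a Banach
space. We are not aware of earlier results on this question. The convergence theorem
of \cite{GK} and the divergence example of \cite{Liv} concern other algorithms, in
which the coefficient is found by minimizing the norm.

We begin with the positive result.

\begin{Theorem}\label{T1}
Let $\dim X\ge2$, $t\in(0,1]$, and let $\mu$ be a majorant. The following holds for
both the DGA$(t,1,\mu)$ and the DGA$(t,1,\mu)^*$.

{\rm(a)} If $\liminf_{u\to0}\rho(u)u^{-3/2}<\infty$, then $\|f_m\|\to0$ for every
dictionary, every $f\in X$ and every realization.

{\rm(b)} There is an absolute constant $K$ such that, if $\mu(u)\le\ga u^q$ with
$3/2<q\le2$, then
\begin{equation}\label{upper}
\ga_m^{t,1,\mu}(\al,X)\le C(t,q,\ga)\,m^{-\al(2-3/q)},\qquad 0<\al\le t/K.
\end{equation}
\end{Theorem}

Our main results are two examples. They show that neither the number $3/2$ nor the
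exponent $2-3/q$ can be improved. We denote the Hilbert norm by $|\cdot|$.

\begin{Theorem}\label{T2}
For every $\delta\in(0,1)$ there is a space $X=(\ell_2,\|\cdot\|)$ with
$|z|\le\|z\|\le(1+\delta)|z|$ and
$$
\rho(u,X)\le C(q)u^q\quad\text{for all}\quad q\in(1,3/2),
$$
which has the following property. There are a dictionary $\D$, a linear combination
$f\ne0$ of two of its elements, and a realization of the DGA$(1,1,\rho)$ such that
$\|f_m\|\ge(1-\delta)\|f\|$ for all $m$. In particular,
$\inf_m\ga_m^{1,1,\rho}(\al,X)>0$ for every $\al\in(0,1]$.
\end{Theorem}

\begin{Theorem}\label{T3}
For every $q\in[3/2,2)$ there is a space $X$, isomorphic to $\ell_2$, with
$\rho(u,X)\le\ga u^q$ for some $\ga$, such that for every $\al\in(0,1]$ and every
$\delta>0$
$$
\ga_m^{1,1,\rho}(\al,X)\ge m^{-\al(2-3/q)-\delta}\quad\text{for infinitely many } m.
$$
\end{Theorem}

A realization of the DGA$(1,1,\rho)$ is also a realization of the
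DGA$(t,1,\rho)^*$. Hence Theorems \ref{T2} and \ref{T3} hold for the latter algorithm
with every $t\in(0,1]$. For $q=2$ the sharpness of (\ref{upper}) with $t=1$ follows
from the orthonormal example in \cite{T23}.

Thus, for $t=1$, small $\al$ and majorants $\mu(u)\le\ga u^q$, the exponent $1-1/q$ of
(\ref{known}) turns at $b=1$ into $\max(2-3/q,0)$. The two agree only for $q=2$.
It is essential that the moduli in our examples are not powers of $u$. For the
majorant $\mu(u)=\ga u^q$ the order (\ref{known}) persists at $b=1$ for small $\al$
(Remark \ref{R1}). So in the space of Theorem \ref{T2} the algorithm has a power rate
of convergence when it uses a crude bound for the modulus, and it can diverge when
it uses the exact modulus.

Theorem \ref{T1} is proved in Section \ref{U}. In Section \ref{N} we estimate the
modulus of smoothness for a family of explicit norms. Theorems \ref{T2} and \ref{T3}
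are proved in Section \ref{L}.

\section{Upper bounds}\label{U}

The function $\rho$ is convex and $1$-Lipschitz. We use two classical facts, valid
for $\dim X\ge2$ (see \cite{F} and \cite{LT}, Section 1.e). With an absolute
constant $L$,
\begin{equation}\label{facts}
\rho(u)\ge\sqrt{1+u^2}-1,\qquad
\frac{\rho(u)}{u^2}\le L\,\frac{\rho(v)}{v^2},\quad 0<v\le u.
\end{equation}
For $s\in(0,1]$ let $U(s)$ be the unique positive root of $2\rho(u)=su$. The function
$U$ is continuous and increasing, and (\ref{facts}) gives
\begin{equation}\label{Uprop}
U(s)\le\frac43s,\qquad \frac{U(s')}{s'}\le L\,\frac{U(s)}s,\quad 0<s'\le s\le1.
\end{equation}

The usual estimate of one iteration applies the definition of $\rho$ at the point
$f_{m-1}$, and for $b=1$ it yields only $\|f_m\|\le\|f_{m-1}\|$. We apply the definition
at a point shifted in the direction of the step.

\begin{Lemma}\label{L1}
Let $\|x\|=\|g\|=1$, $0<s\le F_x(g)$, $0<u\le U(s)$ and $0<v\le\min(u/2,U(s/8))$. Then
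$\|x-ug\|\le1-sv/4$.
\end{Lemma}

\begin{proof}
Put $\phi:=F_x(g)$ and $N:=\|x-vg\|=1-\sigma v$. Then $\sigma\le1$, and $N>0$ because
$v\le2/3$. Since $\|x+vg\|\ge1+\phi v$, we have
$$
N\le1-\phi v+2\rho(v)\le1-\phi v+sv/8.
$$
Let $u':=(u-v)/N$. The definition of $\rho$, applied at $x-vg$, gives
$$
\|x-ug\|+\|x+(u-2v)g\|\le2N+2N\rho(u').
$$
The second term on the left is at least $1+(u-2v)\phi$. Therefore
\begin{equation}\label{one}
\|x-ug\|\le1-su+sv/4+2N\rho(u').
\end{equation}
If $u'\le u$, then $2N\rho(u')\le Nsu'=su-sv$. If $u'>u$, then $\sigma u>1$. Hence
$1<u\le4/3$ and $s\ge2\rho(1)>4/5$. In this case
\begin{align*}
2N\rho(u')\le Nsu+2N(u'-u)&=su+v\big((2-s)\sigma u-2\big)\\
&\le su+v(2-4s)/3\le su-sv/2.
\end{align*}
In both cases (\ref{one}) gives the result.
\end{proof}

Set
$$
P(s):=U(s)/s^2,\qquad P^*(y):=\max_{y\le s\le1}P(s).
$$
Since $U$ is increasing,
\begin{equation}\label{Pmon}
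P(y')\le(y/y')^2P(y),\qquad P^*(y')\le(y/y')^2P^*(y),\qquad y'\le y.
\end{equation}
For either version of the algorithm with $b=1$ put $u_m:=c_m/\|f_{m-1}\|$ and
$s_m:=2\mu(u_m)/u_m$. Then
$$
t\,r_\D(f_{m-1})\le s_m\le F_{f_{m-1}}(\ff_m),\qquad u_m\le U(s_m)\le4/3.
$$
By Lemma \ref{L1},
\begin{equation}\label{dec1}
1-\frac{\|f_m\|}{\|f_{m-1}\|}\ge\frac{s_m}4\min\Big(\frac{u_m}2,U(s_m/8)\Big)
\ge\frac{u_ms_m}8\,\frac{U(s_m/8)}{U(s_m)}.
\end{equation}
If $0<z\le s_m$, then $U(s_m/8)\ge s_mU(z/8)/(Lz)$ by (\ref{Uprop}). Hence
\begin{equation}\label{dec2}
1-\frac{\|f_m\|}{\|f_{m-1}\|}\ge\frac{u_mz}{512L}\,\frac{P(z/8)}{P(s_m)}
\ge\frac{u_mz}{512L}\,\frac{P(z/8)}{P^*(z/8)}.
\end{equation}
We combine this with the auxiliary sequence $B_m$ used in \cite{DT,T07,T23}.

\begin{proof}[Proof of Theorem \ref{T1}]
(a) For $u=U(s)$ we have $P(s)=u^3/(4\rho(u)^2)$, so $\limsup_{s\to0}P(s)>0$. Hence
there are $\theta>0$ and $y_n\to0$ with $P(y_n)\ge\theta P^*(y_n)$. Indeed, this is clear
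if $P$ is bounded, and otherwise we take points where $P=P^*$.

Suppose that the decreasing sequence $\|f_m\|$ has a limit $a>0$. Take $h$ in the span
of $\D$ with $\|f-h\|\le a/2$, and let $B_m:=\|h\|_{A_1(\D)}+c_1+\dots+c_m$. Then
$a\le F_{f_m}(f_m)\le a/2+B_mr_\D(f_m)$, and so
$$
s_{m+1}\ge z_m:=ta/(2B_m).
$$
If $B_m$ were bounded, we would get $u_m\to0$ and then $s_m\to0$, contrary to this
inequality. Thus $B_m\to\infty$, with increments at most $4\|f\|/3$.

Put $\beta_n:=ta/(32y_n)$ and consider the indices $m$ with $\beta_n\le B_m\le2\beta_n$.
The sum of the corresponding $c_{m+1}$ is at least $\beta_n/2$ for large $n$. For these
$m$ we have $y_n\le z_m/8\le2y_n$, so (\ref{dec2}) and (\ref{Pmon}) give
$$
\|f_m\|-\|f_{m+1}\|\ge c_{m+1}y_n\theta/(256L).
$$
Hence $\|f_m\|$ drops on this set of indices by a positive amount independent of $n$.
These sets tend to infinity, and we have a contradiction.

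(b) We may assume that the residuals under consideration are nonzero. Now let
$B_m:=\|f\|_{A_1(\D)}+c_1+\dots+c_m$ and $z_m:=t\|f_m\|/B_m$. The sequence $z_m$ decreases,
and $z_m\le s_{m+1}$ because $\|f_m\|\le B_mr_\D(f_m)$. The assumption on $\mu$ gives
$$
u_m\ge(s_m/(2\ga))^{p-1},\qquad U(s)\ge(s/(2\ga))^{p-1}.
$$
By (\ref{dec1}), $z_{m+1}\le z_m(1-cz_m^p)$ with $c=c(q,\ga)>0$. Thus
$z_{m+1}^{-p}\ge z_m^{-p}+c$, and
\begin{equation}\label{zm}
z_m\le(cm)^{-1/p}.
\end{equation}

Let $d_m:=\ln(\|f_m\|/\|f_{m+1}\|)$. We claim that, with an absolute constant $K$,
\begin{equation}\label{pot}
\ln P^*(z_{m+1}/8)-\ln P^*(z_m/8)\le Kd_m/t.
\end{equation}
By (\ref{Pmon}) the left side is at most
\begin{equation}\label{pot2}
2\ln(z_m/z_{m+1})\le2d_m+2u_{m+1}z_m/t\le2d_m+8/3.
\end{equation}
This proves (\ref{pot}) if $d_m\ge1$. Suppose that $d_m<1$ and the left side of
(\ref{pot}) is positive. Then $P(y)>P^*(z_m/8)$ for some $y\in[z_{m+1}/8,z_m/8]$. By
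(\ref{Pmon}) and (\ref{pot2}), $P(z_m/8)\ge e^{-5}P^*(z_m/8)$. Now (\ref{dec2}) gives
$u_{m+1}z_m\le512Le^5d_m$, and (\ref{pot}) follows from the first inequality in
(\ref{pot2}).

Summing (\ref{pot}), we obtain for $\al\le t/K$
$$
\frac{\|f_m\|}{\|f\|}\le\left(\frac{P^*(z_0/8)}{P^*(z_m/8)}\right)^{\al}.
$$
By (\ref{Uprop}) the numerator is at most $11/z_0=11\|f\|_{A_1(\D)}/(t\|f\|)$. The
denominator is at least $(2\ga)^{1-p}(z_m/8)^{p-3}$. Since $p<3$ and $(3-p)/p=2-3/q$,
the bound (\ref{upper}) follows from (\ref{zm}).
\end{proof}

\begin{Remark}\label{R1}
Let $\mu(u)=\ga u^q$, $1<q\le2$. Then $v=8^{1-p}u_m$ is admissible in Lemma \ref{L1}, so
$$
\|f_m\|\le\|f_{m-1}\|-\vartheta t\,c_mr_\D(f_{m-1}),\qquad\vartheta:=8^{1-p}/4.
$$
This is the basic inequality in the proof of Theorem 3.2 of \cite{T23}, with
$\vartheta$ in place of $1-b$. That proof then gives
$\ga_m^{t,1,\mu}(\al,X)\le Cm^{-\al(1-1/q)}$ for $\al\le t\vartheta/(1+t\vartheta)$.
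\end{Remark}

\section{A family of norms on a Hilbert space}\label{N}

The idea of the examples is seen on the function $y\mapsto r(|y|-w/2)_+$. Its second
differences with step $w$ are at most $rw$. So at a point of slope $r$ the rule
(\ref{step}) with $b=1$ allows a step of length about $w$, which carries the point
across the flat bottom to the opposite slope with almost no descent. If the corners
are rounded at a scale $v\ll w$, the descent is of order $rv$. We place one such trough
in the norm for each of a sequence of scales.

\medskip
{\bf Parameters.} For $j\ge1$ set
$$
\chi_j:=2^{-j},\qquad\e_j:=j^{-2}2^{-j},\qquad a_1:=1,\quad a_{j+1}:=ja_j/\e_{j+1}.
$$
Then $a_{j+1}\ge2^ja_j$ and $\log_2a_j\sim j^2/2$. Fix positive numbers $r_j$ such that
\begin{equation}\label{rj}
r_{j+1}\le j2^{-j}r_j,
\end{equation}
and put
$$
v_j:=r_j/a_j,\qquad w_j:=v_j/\e_j,\qquad\kappa_j:=r_jw_j(1+7\e_j).
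$$
The symbols $O$ and $o$ refer to $j\to\infty$. They, and the constants $C$ in this
section, depend only on the sequence $\{r_j\}$. Since $r_j/w_j=(j-1)a_{j-1}$ for
$j\ge2$, we have
\begin{equation}\label{par1}
\chi_j^2+r_j+\frac{w_j}{r_j}+\frac{w_{j+1}}{w_j}+\Big(\frac{r_{j+1}}{r_j}\Big)^2=o(\e_j),
\end{equation}
\begin{equation}\label{par2}
\sum_{l<j}a_l=o(r_j/w_j),\qquad\sum_la_lw_l^2<\infty.
\end{equation}
From now on we use only indices $j\ge j_0$, where $j_0$ is sufficiently large. In
particular, $w_j\le1/2$ and $\sum_{j\ge j_0}r_j\le1/12$.

\medskip
{\bf The norms.} Let $H'$ be a real separable Hilbert space with finite-dimensional
subspaces $V_j$, $j\ge j_0$. Let $H''$ be the orthogonal sum of planes $V_j'=\R^2$,
$j\ge j_0$, and let $H:=H'\oplus H''$. Suppose that $T_j$ are symmetric operators on $H$
of norm at most one, that $T_j$ vanishes on $V_j^\perp$, and that
\begin{equation}\label{sep}
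|\<T_lz,h\>|\le w_l|z||h|\qquad\text{for } z,h\in V_j,\quad l\ne j.
\end{equation}
Let $T_j'$ interchange the two coordinates in $V_j'$ and vanish on $(V_j')^\perp$. Define
$$
W_j(T,z):=\max_{|\lambda|\le1}\Big(\lambda\<Tz,z\>-(w_j|\lambda|+v_j\lambda^2)|z|^2\Big).
$$
This quantity is nonnegative, and it vanishes if $|\<Tz,z\>|\le w_j|z|^2$. If
$\pm\<Tz,z\>\ge(w_j+2v_j)|z|^2$, then the maximum is attained at $\lambda=\pm1$. For a
sequence $\theta=\{\theta_j\}$ with $\theta_j\in[0,2]$ set
\begin{equation}\label{norm}
\|z\|^2:=|z|^2+\sum_{j\ge j_0}r_j\big(W_j(T_j,z)+\theta_jW_j(T_j',z)\big).
\end{equation}
The right side is a supremum of positive definite quadratic forms, one for each
choice of the numbers $\lambda$. Hence $\|\cdot\|$ is a norm, and
\begin{equation}\label{equiv}
|z|^2\le\|z\|^2\le\Big(1+3\sum_{j\ge j_0}r_j\Big)|z|^2.
\end{equation}
Denote the resulting space by $X_\theta$. The terms with $T_j'$ serve only to give the
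modulus of smoothness prescribed values.

\begin{Lemma}\label{L2}
For every $\theta$ and $0<u\le1$
\begin{equation}\label{rough}
\rho(u,X_\theta)\le Cu^2+C\sum_{l\ge j_0}r_l\min(u,u^2/v_l).
\end{equation}
Moreover, let a sequence $u_j=w_j(1+3\e_j+o(\e_j))$ be given. If $j_0$ is large enough,
then there is $\theta$ such that
\begin{equation}\label{exact}
2\rho(u_j,X_\theta)=\kappa_j\qquad\text{for all } j\ge j_0.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\|z\|=1$, $\|h\|=u$ and $\Delta:=\|z+h\|^2+\|z-h\|^2-2$. Then $\zeta:=|z|\le1$ and
$|h|\le u$. Since $\frac12(\|z+h\|+\|z-h\|)\le(1+\Delta/2)^{1/2}$, we have
\begin{equation}\label{rhoD}
2\rho(u,X_\theta)\le\tfrac12\sup\Delta.
\end{equation}

{\bf 1. One term.} Let $T$ be $T_l$ or $T_l'$, and put
$$
b_T:=\frac{|\<Tz,h\>|}{|z||h|},\qquad \tilde b_T:=b_T+3w_l.
$$
Let $q_\lambda$ be the quadratic form under the maximum in $W_l(T,\cdot)$. Take
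$\lambda,\lambda'\in[-1,1]$ and put $d:=|\lambda-\lambda'|$. Then
$$
q_\lambda(z+h)+q_{\lambda'}(z-h)=q_\lambda(z)+q_{\lambda'}(z)
+2(q_\lambda-q_{\lambda'})(z,h)+q_\lambda(h)+q_{\lambda'}(h).
$$
The last two terms add up to at most $2u^2$. The bilinear term is at most
$2d\zeta u\tilde b_T$. Since $|\lambda|+|\lambda'|-|\lambda+\lambda'|\ge2(d-1)_+$, we also have
$$
q_\lambda(z)+q_{\lambda'}(z)\le2q_{(\lambda+\lambda')/2}(z)
-\zeta^2\big(2w_l(d-1)_++v_ld^2/2\big).
$$
Therefore $W_l(T,z+h)+W_l(T,z-h)-2W_l(T,z)\le2u^2+M_T$, where
$$
M_T:=\max_{0\le d\le2}\Big(2d\zeta u\tilde b_T-\zeta^2\big(2w_l(d-1)_++v_ld^2/2\big)\Big).
$$
Dropping both negative terms, or one of them, we get three bounds:
\begin{equation}\label{three}
M_T\le4u\tilde b_T,\qquad M_T\le\frac{2(u\tilde b_T)^2}{v_l},\qquad
M_T\le2u\tilde b_T\max\Big(1,\frac{u\tilde b_T}{w_l}\Big).
\end{equation}
For the third bound it suffices to examine $d=1$ and $d=2$, and to note that
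$4\zeta x-2w_l\zeta^2\le2x^2/w_l$. Summing over the terms of (\ref{norm}), we obtain
\begin{equation}\label{Dsum}
\Delta\le3u^2+\sum_lr_l\big(M_{T_l}+\theta_lM_{T_l'}\big).
\end{equation}
The first two bounds in (\ref{three}) now give (\ref{rough}).

{\bf 2. The case $\theta_j=0$.} Let $u=u_j$ and write $b_{T_j}=1-\xi^2$, $0\le\xi\le1$.
The orthogonal projections of $z/|z|$ and $h/|h|$ onto $V_j$ have length at least
$1-\xi^2$. So both vectors lie within $\sqrt2\,\xi$ of $V_j$. By (\ref{sep}), and because
$T_l'$ vanishes on $H'$, we get
$$
\tilde b_T\le4w_l+3\xi\qquad\text{for } T\in\{T_l,T_l'\},\quad l\ne j.
$$
By the third bound in (\ref{three}), the term $l=j$ of (\ref{Dsum}) is at most
$$
2r_ju\,(1-\xi^2+3w_j)(1+3\e_j+o(\e_j))\le2r_ju\,(1+3\e_j+o(\e_j)-\xi^2).
$$
By the second bound and (\ref{par2}), the terms $l<j$ add up to at most
$$
Cu^2\sum_{l<j}a_l(w_l^2+\xi^2)\le Cu^2+o(r_ju)\,\xi^2.
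$$
By the first bound and (\ref{par1}), the terms $l>j$ add up to at most
$$
Cr_{j+1}u\,(w_{j+1}+\xi)\le r_ju\Big(\xi^2+C(r_{j+1}/r_j)^2+Cw_{j+1}\Big)
=r_ju\,(\xi^2+o(\e_j)).
$$
Also $u^2=o(r_ju\e_j)$. The total coefficient of $\xi^2$ is negative for large $j$. Hence
$\Delta\le2r_ju\,(1+3\e_j+o(\e_j))$, and by (\ref{rhoD})
\begin{equation}\label{face0}
2\rho(u_j,X_\theta)\le r_jw_j(1+6\e_j+o(\e_j))<\kappa_j\qquad\text{if }\theta_j=0.
\end{equation}

{\bf 3. The case $\theta_j=2$.} The vectors $(1,0)$ and $(0,1)$ of $V_j'$ have norm one in
$X_\theta$, and
$$
\|(1,\pm u_j)\|^2\ge1+2r_j\big(2u_j-(w_j+v_j)(1+u_j^2)\big)=1+2r_jw_j(1+o(1)).
$$
Therefore
\begin{equation}\label{face2}
2\rho(u_j,X_\theta)\ge2r_jw_j(1+o(1))>\kappa_j\qquad\text{if }\theta_j=2.
\end{equation}

{\bf 4. The choice of $\theta$.} Since $\sum r_j<\infty$, the functions
$\Psi_j(\theta):=\kappa_j-2\rho(u_j,X_\theta)$ are continuous on the cube
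$\prod_{j\ge j_0}[0,2]$ with the product topology. By the Schauder--Tychonoff theorem,
the map which replaces each $\theta_j$ by the point of $[0,2]$ nearest to
$\theta_j+\Psi_j(\theta)$ has a fixed point. By (\ref{face0}) and (\ref{face2}), no
coordinate of the fixed point equals $0$ or $2$. Hence all $\Psi_j$ vanish there.
\end{proof}

\section{Lower bounds}\label{L}

The realization will consist of stages. During stage $j$ the residual jumps from one
side of the $j$th trough to the other and slowly turns through a right angle. The
general plan of passing from one of a sequence of orthogonal directions to the next,
with summable losses of norm, is borrowed from the examples of divergent products of
orthogonal projections \cite{P,KM}.

\medskip
{\bf One stage.} We fix a large $j$ and omit it from the notation. Regard $V:=\CC^2$ as
a real Euclidean space and put
$$
T(x,y):=(y,x),\qquad S(x,y):=(x,-y),\qquad\|h\|^2:=|h|^2+rW(T,h).
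$$
The maps $\pm$-reflecting the second coordinate and multiplying by a unimodular
number, that is, the maps $e^{\ii\psi}S^n$, form a group $\mathcal G$ of isometries of
this norm. Let
$$
\eta:=\frac w2(1+3\e+\ii\chi),\qquad\eta':=\frac w2(1+\ii\chi),\qquad z:=(1,\eta).
$$
We have $\<Tz,z\>=w+3v\ge(w+2v)|z|^2$. Hence the positive definite form
$$
Q(h):=c_0|h|^2+r\<Th,h\>,\qquad c_0:=1-r(w+v),
$$
satisfies $Q(h)\le\|h\|^2$ and $Q(z)=\|z\|^2=1+O(rw)$. By the Cauchy--Schwarz inequality,
$Q(\cdot,z)/\|z\|$ is a norming functional for $z$. It equals $\|z\|\operatorname{Re}\ell$,
where $\ell$ is the complex linear functional
$$
\ell(x,y):=\frac{c_0+r\bar\eta}{\|z\|^2}\,x+\beta y,\qquad
\beta:=\frac{r+c_0\bar\eta}{\|z\|^2}=r(1+o(\e)).
$$
Note that $\ell(z)=1$. Here and below the error terms may be complex, and they are
estimated by (\ref{par1}). By symmetry,
\begin{equation}\label{F}
F_{Gz}(h)=\|z\|\operatorname{Re}\ell(G^{-1}h),\qquad G\in\mathcal G,\quad h\in V.
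\end{equation}

Define
$$
k:=\frac{1-\kappa}{1-2\beta\eta},\qquad k':=\frac{1-\kappa}{1-\beta(\eta+\eta')},
$$
$$
d:=z-k(1,-\eta),\qquad d':=z-k'(1,-\eta').
$$
These definitions give $\ell(d)=\ell(d')=\kappa$. Let $\nu=3$ for the pair $k,d$ and
$\nu=3/2$ for the pair $k',d'$. The numbers $k,k'$ have the form
\begin{equation}\label{k}
1+rw\big(\ii\chi-(7-\nu)\e+o(\e)\big),
\end{equation}
and the vectors $d,d'$ have the form $(x,y)$ with
\begin{equation}\label{d}
x=O(rw\chi),\qquad y=w\big(1+\nu\e+\ii\chi+o(\e)\big).
\end{equation}
In particular, both norms of such a vector equal $w(1+\nu\e+o(\e))$. Furthermore,
$$
|\ell(S(x,y))|=|\kappa-2\beta y|=rw\big(1-(7-2\nu)\e+o(\e)\big)<\kappa.
$$
Set
\begin{equation}\label{us}
u:=\|d\|/\|z\|=w(1+3\e+o(\e)),\qquad s:=\kappa/u=r(1+o(1)).
\end{equation}
Then (\ref{F}) shows that for $g\in\{d/\|d\|,\,d'/\|d\|\}$ and $G,G'\in\mathcal G$
\begin{equation}\label{greedy}
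|F_{Gz}(G'g)|\le s=F_{Gz}(Gg).
\end{equation}
Finally, let $R:=(k/|k|)S\in\mathcal G$ and $N:=\lfloor\pi/(2\arg k)\rfloor$. Then
$z-d=|k|Rz$. By (\ref{k}), and since $\e/\chi=j^{-2}$,
\begin{equation}\label{Nk}
N\sim\frac\pi{2rw\chi},\qquad\min(1,|k|)^N\min(1,|k'|)\ge1-O(j^{-2}).
\end{equation}
We now restore the index $j$ in all these objects.

\medskip
{\bf Joining the stages.} We construct $H'$ by induction, starting with a unit vector
$E_{j_0}$. Suppose that a unit vector $E_j$ is given. Take four new orthonormal
vectors, orthogonal to everything constructed before. Three of them, together with
$E_j$, span the space $V_j$. We identify $V_j$ with $\CC^2$ so that $E_j=(1,0)$, and we put
$E_j':=(\ii,0)$. The fourth new vector is denoted by $e_j$. The operator $T_j$ is $T$ on
$V_j$ and zero on $V_j^\perp$. For a number $\omega_j\in[0,w_j]$, to be chosen shortly, put
$$
z_j^*:=k_j'R_j^{N_j}(1,-\eta_j')+\omega_je_j,\qquad E_{j+1}:=z_j^*/|z_j^*|.
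$$
By the choice of $N_j$ and of $\eta_j'$,
\begin{equation}\label{E}
|E_{j+1}-E_j'|=O(w_j),\qquad|\<T_jE_{j+1},E_{j+1}\>|\le w_j.
\end{equation}
Let $H_j$ be the span of all $V_l,e_l$ with $l\le j$. Let $H^j$ be the closed span of
those with $l\ge j$, and let $H':=H^{j_0}$. By construction,
\begin{equation}\label{link}
\<h,h'\>=\<h,E_{j+1}\>\<h',E_{j+1}\>\qquad\text{for } h\in H_j,\ h'\in H^{j+1}.
\end{equation}
From (\ref{E}), (\ref{link}) and $\<T_lE_l,E_l\>=0$ we obtain
\begin{equation}\label{sep2}
|\<T_lh,h'\>|\le w_l|h||h'|\ \text{ on } H^{l+1},\qquad
\<T_lh,h'\>=0\ \text{ on } H_{l-1}.
\end{equation}
In particular, (\ref{sep}) holds. Thus the norms (\ref{norm}) are defined, and on $V_j$
each of them coincides with the norm considered above.

The last step of stage $j$ will be proportional to
\begin{equation}\label{dstar}
d_j^*:=R_j^{N_j}z_j-|z_j^*|z_{j+1}=R_j^{N_j}d_j'-\omega_je_j-|z_j^*|(0,\eta_{j+1}),
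\end{equation}
where $(0,\eta_{j+1})\in V_{j+1}$. The three summands on the right are orthogonal, and
the last one has length $o(w_j\e_j)$. Since $d_j^*\in H^j\cap H_{j+1}$, relation
(\ref{sep2}) shows that only the terms with $T_j$ and $T_{j+1}$ in (\ref{norm}) can be
nonzero at $d_j^*$. Hence $\|d_j^*\|=|d_j^*|(1+O(r_j))$. Also, $\|d_j^*\|$ is a continuous
function of $\omega_j$, independent of $\theta$ and of the later choices. For $\omega_j=0$
it equals $w_j(1+\frac32\e_j+o(\e_j))<\|d_j\|$. For $\omega_j=w_j$ it equals
$(\sqrt2+o(1))w_j>\|d_j\|$. We choose $\omega_j$ so that
\begin{equation}\label{same}
\|d_j^*\|=\|d_j\|.
\end{equation}
This completes the induction.

Now apply Lemma \ref{L2} to the numbers $u_j$ from (\ref{us}), which do not depend on
$j_0$. Let $X:=X_\theta$ be the resulting space and $\rho$ its modulus of smoothness. By
(\ref{rough}) the space is uniformly smooth, so norming functionals are unique. By
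(\ref{exact}),
\begin{equation}\label{eq}
2\rho(u_j)=s_ju_j,\qquad j\ge j_0.
\end{equation}
The forms $c_0|h|^2\pm r_j\<T_jh,h\>$ are dominated by $\|h\|^2$ on all of $X$. Therefore the
norming functional in $X$ of a point $Gz_j$ is given by (\ref{F}) on $V_j$ and vanishes
on $V_j^\perp$.

\begin{Lemma}\label{L3}
Let $\delta\in(0,1)$ and let $j_0$ be large enough. Let $j_0\le j_1\le j_2\le\infty$, and
suppose that equality holds in (\ref{rj}) for $j_1\le j<j_2$. Then there are a
dictionary $\D\subset X$ and a linear combination $f$ of two of its elements with
$$
1\le\|f\|\le2,\qquad\|f\|_{A_1(\D)}\le16/r_{j_1},
$$
such that a realization of the DGA$(1,1,\rho)$ satisfies $\|f_m\|\ge(1-\delta)\|f\|$ for
all $m\le\sum_{j=j_1}^{j_2}N_j$.
\end{Lemma}

\begin{proof}
Put $f:=z_{j_1}$. For $j_1\le j\le j_2$, stage $j$ starts at a positive multiple
$\lambda_jz_j$ of $z_j$, where $\lambda_{j_1}=1$. It passes through the points
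$$
\lambda_j|k_j|^nR_j^nz_j,\qquad n=0,\dots,N_j.
$$
From the $n$th point we subtract $\lambda_j|k_j|^n\|d_j\|\,g_{j,n}$, where
$$
g_{j,n}:=R_j^nd_j/\|d_j\|\quad(n<N_j),\qquad g_{j,N_j}:=d_j^*/\|d_j\|.
$$
For $n<N_j$ this gives the next point of the stage. For $n=N_j$ it gives
$\lambda_{j+1}z_{j+1}$ with $\lambda_{j+1}:=\lambda_j|k_j|^{N_j}|z_j^*|$. We have
$|z_j^*|\ge|k_j'|$ and $1\le\|z_j\|=1+o(1)$. So, by (\ref{Nk}), all these points have norm
at least $(1-\delta)\|f\|$ when $j_0$ is large.

By (\ref{same}) all $g_{j,n}$ are unit vectors. Each coefficient in stage $j$ is $u_j$
times the norm of the current point. By (\ref{greedy}) and (\ref{dstar}), the norming
functional of that point takes the value $s_j$ on the selected vector. In view of
(\ref{eq}), our sequence is a realization of the DGA$(1,1,\rho)$ provided that $\D$
contains all $g_{j,n}$ and
\begin{equation}\label{need}
|F(g)|\le s_j,\qquad g\in\D,
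\end{equation}
for the norming functional $F$ of each point of stage $j$.

We first check (\ref{need}) for $g=g_{l,n}$, $j_1\le l\le j_2$. For $l=j$ it follows from
(\ref{greedy}). For the other $l$, note that by (\ref{d}) and (\ref{dstar}) we have
$g=g^0+g^1$. Here $g^0\in V_l\oplus\R e_l$ has length at most one, and its first complex
coordinate in $V_l$ is $O(r_l\chi_l)$. The vector $g^1$ has the form $(0,y)\in V_{l+1}$
with $y=o(1)$. Recall that $F$ is the inner product with a vector of $V_j$, and that
$|F(h)|\le2|h|$.

If $l>j$, then by (\ref{link})
$$
|F(g)|\le2|\<g,E_l\>|=O(r_l\chi_l)=o(r_j).
$$
Let $l<j$. Then $j>j_1$, so $r_{j-1}\chi_{j-1}=r_j/(j-1)$, and hence $w_{j-1}=o(r_j)$. By
(\ref{link}) and (\ref{E}),
\begin{equation}\label{past}
|F(h)|\le2|\<h,E_j\>|\le2|\<h,E_{j-1}'\>|+o(r_j)|h|,\qquad h\in H_{j-1}.
\end{equation}
If $l\le j-2$, then $g\in H_{j-1}$ and $g\perp E_{j-1}'$, so $F(g)=o(r_j)$. If $l=j-1$, then
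(\ref{past}) gives $F(g^0)=O(r_{j-1}\chi_{j-1})+o(r_j)=o(r_j)$, and (\ref{F}) gives
$|F(g^1)|\le\|z_j\||\beta_j||g^1|=o(r_j)$. Since $s_j\sim r_j$, inequality (\ref{need}) holds
in all cases when $j_0$ is large.

It remains to complete the system $\{\pm g_{l,n}\}$ to a dictionary. Fix $e\in H''$ with
$|e|=1$. All our functionals vanish on $H''$. Take an orthonormal basis of $H$, each
element $h$ of which lies in $H''$ or in some $H_l$. By (\ref{past}), for each such $h$ the
ratio $|F(h)|/s_j$ is bounded over all stages. So (\ref{need}) remains true after we add
the vectors
$$
\pm\frac e{\|e\|},\qquad\pm\frac{e+\delta_hh}{\|e+\delta_hh\|}
$$
with sufficiently small $\delta_h>0$. The span of the system is now dense.

Finally, we add $\pm(e+\delta_ff)/\|e+\delta_ff\|$ with $\delta_f:=r_{j_1}/4$. This also
preserves (\ref{need}). Indeed, $\|e+\delta_ff\|\ge1$, and $|F(f)|\le2$ at stage $j_1$. At a
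stage $j>j_1$ we have $F(f)=o(r_j)$ by (\ref{past}), because $f\perp E_{j-1}'$. The
identity $f=\delta_f^{-1}((e+\delta_ff)-e)$ gives the required bound for
$\|f\|_{A_1(\D)}$.
\end{proof}

{\bf The power type.} Let $1<q<2$. We claim that
\begin{equation}\label{type}
\sup_ja_jr_j^{p-2}<\infty\qquad\text{implies}\qquad\rho(u)\le\ga u^q,\quad u>0,
\end{equation}
with some $\ga$. Indeed, the assumption means that $r_j=O(v_j^{q-1})$. Since
$v_{j+1}\le v_j/2$, summation of two geometric series gives
$$
\sum_jv_j^{q-1}\min(u,u^2/v_j)\le C(q)u^q.
$$
So for $u\le1$ the claim follows from (\ref{rough}). For $u>1$ we have
$\rho(u)\le u\le u^q$.

\begin{proof}[Proof of Theorem \ref{T2}]
Take $r_1:=1$ and $r_{j+1}:=j2^{-j}r_j$ for all $j$. Then $\log_2r_j\sim-j^2/2$, so
$a_jr_j^{p-2}\to0$ for every $p>3$. By (\ref{type}), $X$ is smooth of every power type
$q<3/2$. It remains to take $j_0$ large and to apply (\ref{equiv}) and Lemma \ref{L3}
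with $j_1=j_0$ and $j_2=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Here $2<p\le3$. We choose integers $0=n_0<n_1<\dots$ and define $r_j$ on each block
$n_{l-1}<j\le n_l$ by the conditions
$$
a_{n_l}r_{n_l}^{p-2}=1,\qquad r_{j+1}=j2^{-j}r_j\quad(n_{l-1}<j<n_l).
$$
Write $j_1:=n_{l-1}+1$ and $n:=n_l$. Since $r_n\le1/a_n$ and $a_{j+1}\ge2^ja_j$, we have
$$
r_{j_1}=r_n\prod_{j_1\le j<n}\frac{2^j}j\le\prod_{j_1\le j<n}\frac1j.
$$
Hence we can choose $n_l\ge ln_{l-1}$ inductively so large that (\ref{rj}) holds for
$j=n_{l-1}$ as well, $l\ge2$. On each block the sequence $a_jr_j^{p-2}$ is nondecreasing,
so it is bounded by one. By (\ref{type}), the corresponding space $X$ has
$\rho(u,X)\le\ga u^q$.

Let $l\to\infty$. Then $\log_2r_n\sim-n^2/(2(p-2))$ and $\log_2(r_{j_1}/r_n)\sim n^2/2$.
Therefore $r_{j_1}=r_n^{3-p+o(1)}$. Also $v_n=r_n^{p-1}$, so by (\ref{Nk})
$$
m:=N_n\sim\frac{\pi\e_n}{2r_nv_n\chi_n}=r_n^{-p+o(1)}.
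$$
Lemma \ref{L3} with $\delta=1/2$ and $j_2=n$ now gives, for all large $l$,
$$
\ga_m^{1,1,\rho}(\al,X)\ge\frac12\Big(\frac{r_{j_1}}{16}\Big)^\al
=m^{-\al(3-p)/p+o(1)}=m^{-\al(2-3/q)+o(1)}.\qedhere
$$
\end{proof}

\begin{Remark}
Our examples cover the DGA$(1,1,\rho)$ and the DGA$(t,1,\rho)^*$ for all $t$. We do not
know whether Theorem \ref{T1} is sharp for the DGA$(t,1,\mu)$ with $t<1$. We have also
not determined the largest range of $\al$ in which (\ref{upper}) holds.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{DT} R.A. DeVore and V.N. Temlyakov, Some remarks on greedy algorithms,
Adv. Comput. Math., {\bf 5} (1996), 173--187.

\bibitem{F} T. Figiel, On the moduli of convexity and smoothness, Studia Math.,
{\bf 56} (1976), 121--155.

\bibitem{GK} M. Ganichev and N.J. Kalton, Convergence of the weak dual greedy
algorithm in $L_p$-spaces, J. Approx. Theory, {\bf 124} (2003), 89--95.

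\bibitem{J} L.K. Jones, On a conjecture of Huber concerning the convergence of
projection pursuit regression, Ann. Statist., {\bf 15} (1987), 880--882.

\bibitem{KS} J.M. Klusowski and J.W. Siegel, Sharp convergence rates for matching
pursuit, arXiv:2307.07679.

\bibitem{KM} E. Kopeck\'a and V. M\"uller, A product of three projections, Studia
Math., {\bf 223} (2014), 175--186.

\bibitem{LT} J. Lindenstrauss and L. Tzafriri, Classical Banach Spaces II,
Springer-Verlag, Berlin, 1979.

\bibitem{Liv} E.D. Livshits, Convergence of greedy algorithms in Banach spaces,
Math. Notes, {\bf 73} (2003), 342--358.

\bibitem{P} A. Paszkiewicz, The Amemiya--Ando conjecture falls, arXiv:1203.3354.

\bibitem{ST} A.S. Spivak and V.N. Temlyakov, On weak greedy algorithms,
arXiv:2604.26064.

\bibitem{T07} V.N. Temlyakov, Greedy expansions in Banach spaces, Adv. Comput. Math.,
{\bf 26} (2007), 431--449.

\bibitem{Tbook} V.N. Temlyakov, Greedy Approximation, Cambridge University Press, 2011.

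\bibitem{T23} V.N. Temlyakov, On the rate of convergence of greedy algorithms,
arXiv:2304.06423.

\end{thebibliography}
\end{document}
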